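# Asynchronous Gibbs Sampling with Linear Delays: Rapid Mixing beyond Dobrushin's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lock-free software and probabilistic hardware run Gibbs sampling on stale values. The resulting process is not reversible, is not Markov in the current configuration, and does not preserve the target. Its mixing guarantee for discrete models, due to De Sa, Olukotun and Ré (2016), requires Dobrushin's condition. We remove that condition on lattices and on all graphs of subexponential growth. If the sequential sampler contracts entropy at the optimal rate under all boundary conditions, then the asynchronous sampler on $n$ variables mixes in $O(n\log n)$ steps, even when delays are a small *constant multiple of $n$*. No monotonicity is needed, and hard constraints are allowed. The result covers the planar Ising model up to its critical point. The proof constructs a coupling from an entropy inequality, by following the sampler inside a shrinking region. We also show that every marginal on boundedly many variables has bias $O(\tau/n)$ under delays at most $\tau$, which is tight. Finally, the linear scale is optimal up to a logarithm: in part of the high-temperature phase of the planar Ising model, delays $\tau\gg n\log n$ raise the mixing time to $e^{\Omega(\tau/n)}$.

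## 1 INTRODUCTION

Gibbs sampling repeatedly picks a variable of a graphical model and resamples it given its neighbors. A simple way to parallelize it is to let many processors do so without locks (Smola and Narayanamurthy, 2010). An update may then read values that have already been overwritten. In probabilistic hardware, every variable has its own processor. A fixed communication latency then corresponds to a delay *proportional to the number of variables* $n$, when delay is counted in updates.

De Sa et al. (2016) proved that the asynchronous sampler mixes rapidly under Dobrushin's condition. They also gave an example in which asynchrony slows mixing drastically. They point out that they could not use the spectral guarantees known for the sequential sampler, because asynchrony destroys reversibility. This leaves a basic question: *does the asynchronous sampler mix rapidly in the rest of the regime where the sequential sampler does?* We answer it for graphs of subexponential growth.

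### 1.1 Related Works

• *Asynchronous Gibbs Sampling.* Johnson et al. (2013) treat Gaussian models under generalized diagonal dominance. De Sa et al. (2016) bound the mixing time when the total influence $\alpha$ is below one, which is Dobrushin's condition. Their bias bound also applies for $\alpha>1$, but then grows exponentially with the number of sweeps. Daskalakis et al. (2018) bound the bias of global functions when $\alpha<1$. Exact parallel simulation is possible if processors coordinate (Liu and Yin, 2022). Recent hardware studies document substantial effects of stale reads (Onizawa and Hanyu, 2026; Aadit et al., 2026; Zhang et al., 2026).

• *Mixing and Its Stability.* On lattices, optimal sequential mixing under all boundary conditions is characterized by strong spatial mixing (Stroock and Zegarlinski, 1992; Dyer et al., 2004). Maes and Shlosman (1993) give finite-size criteria for ergodicity. Cubitt et al. (2015) show that local expectations of rapidly mixing dynamics are stable under perturbation, which does not imply that the perturbed process mixes. The closest result to ours is by Crawford and De Roeck (2018), who prove that exponential ergodicity of *monotone* systems survives small *Markovian* perturbations. We know of no such result for non-monotone Gibbs samplers under strong spatial mixing, or for perturbations with memory.

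### 1.2 Contributions

1. **Mixing with Linear Delays:** Theorem 2 gives $O(n\log n)$ mixing for delays up to $\varepsilon_0 n$. The delays may be unbounded and correlated. The same proof tolerates inexact conditionals.

2. **Tight Bias:** Theorem 1 bounds the bias of marginals uniformly in time, with the optimal dependence on a bounded delay.

3. **A Nearly Matching Obstruction:** Theorem 3 shows that delays slightly above $n\log n$ can destroy polynomial mixing in a model covered by Theorem 2.

4. **Proof Technique:** Lemma 2 turns entropy decay into a local coupling of the *entire* configuration. The coupling is valid however the sampler misbehaves far away.

*Scope.* Our positive results assume subexponential growth, and a schedule that does not depend on the sampled values. We do not settle the question on expanders.

## 2 PROBLEM FORMULATION

Let $G=(V,E)$ be a graph with $n$ vertices, called sites. Write $\partial v$ for the neighbors of $v$, and $B(v,r)$ for the ball of radius $r$. For $A\subseteq V$, let $A^+$ be $A$ together with its neighbors. Each site takes values in a finite set, and the target is
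$$\pi(x)\propto\prod_F\psi_F(x_F),$$
where $F$ ranges over cliques and $\psi_F\ge0$.

For $\Lambda\subseteq V$ and any configuration $x$, let $\pi_\Lambda^x$ be the law on configurations that agree with $x$ off $\Lambda$, with weights $\prod_{F\cap\Lambda\ne\emptyset}\psi_F$. Let $R_\Lambda$ be the kernel $x\mapsto\pi^x_\Lambda$. We write $\pi_v(\cdot\mid x)$ for the law of the value at $v$ under $\pi^x_{\{v\}}$. The sequential sampler has kernel $P=\frac1n\sum_vR_{\{v\}}$.

### 2.1 Gibbs Sampling with Delayed Reads

At step $t\ge0$, a site $I_t$ is selected and updated by
$$X_{t+1}(I_t)\sim\pi_{I_t}(\cdot\mid Y_t),\qquad Y_t(j)=X_{t-\tau_{t,j}}(j),\quad 0\le\tau_{t,j}\le t. \tag{1}$$
Other sites keep their values. Only the neighbors of $I_t$ are read.

The sites and delays form the *schedule*. Step $t$ generates its value from a uniform random *seed*. The seeds are independent of each other and of the schedule, and the law of the schedule does not depend on $X_0$. Thus the scheduler does not see the values, as in Daskalakis et al. (2018).

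Let $\mu_t^x$ be the law of $X_t$ when $X_0=x$. As in De Sa et al. (2016), mixing means forgetting the initial condition:
$$t_{\rm mix}(\delta)=\min\Big\{t:\ \max_{x,y}\|\mu_s^x-\mu_s^y\|_{\rm TV}\le\delta\ \text{ for all }s\ge t\Big\}.$$

### 2.2 Assumptions and Definitions

For a law $\nu$ on configurations, define
$$H(\nu,\Lambda)=\mathrm{KL}(\nu\,\|\,\nu R_\Lambda).$$
This is the average divergence from $\pi_\Lambda^x$ of the conditional law of $\nu$, given the values off $\Lambda$.

**Assumption 1.** Every $\pi_\Lambda^x$ has a positive normalizing constant. For some $b\in(0,1)$, its nonzero probabilities are at least $b^{|\Lambda|}$.

**Assumption 2.** There is $C\ge1$ such that, whenever the left side is finite,
$$H(\nu,\Lambda)\le C\sum_{v\in\Lambda}H(\nu,\{v\}).$$

**Assumption 3.** We have $|B(v,r)|\le g(r)$ for all $v$ and $r$, where $g$ is nondecreasing, integer-valued and $g(r)=e^{o(r)}$.

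**Assumption 4.** Let $\mathcal G_t$ be generated by the schedule before step $t$. Given $\mathcal G_t$, the site $I_t$ is uniform, and for all $j$,
$$\mathbb E\big[e^{\tau_{t,j}/n}\mid\mathcal G_t,I_t\big]\le1+\tau^*/n .$$

Assumption 2 is *approximate tensorization of entropy* under all boundary conditions. It concerns only the sequential sampler. The parameter $\tau^*$ is that of De Sa et al. (2016). Delays bounded by $\tau\le n$ satisfy Assumption 4 with $\tau^*=2\tau$.

### 2.3 Exemplar Applications

*Strong spatial mixing* means that, under any conditioning on other sites, the influence of one site on another decays exponentially with distance. Under Assumption 3 these influences are summable, which gives spectral independence. Chen et al. (2021) show that spectral independence implies approximate tensorization with a size-independent constant, under three side conditions: bounded degree, nonzero marginals bounded below, and supports connected by single-site moves under every conditioning. Assumptions 1–3 therefore hold in the following examples.

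**Ising model.** Let $\pi(x)\propto\exp(\beta\sum_{uv\in E}x_ux_v)$ on a square grid or torus. Dobrushin's condition requires $\beta<0.275$. Strong spatial mixing holds for all $0\le\beta<\beta_c\approx0.441$ (Aizenman et al., 1987; Ding et al., 2023).

**Hard-core model.** On the square grid with fugacity $\lambda$, Dobrushin's condition requires $\lambda<1/3$. Strong spatial mixing holds for $\lambda<27/16$ (Weitz, 2006).

**Chain models.** Every model on a path with factors in a fixed positive range qualifies, however strong its interactions.

Conversely, on $\mathbb Z^d$, optimal sequential mixing under all boundary conditions implies strong spatial mixing (Dyer et al., 2004). For lattice models with factors in a fixed positive range, our assumptions thus cover that whole regime.

## 3 WARM UP: SENSITIVITY AND BIAS

| Result | Model | Delay | Mixing time |
|---|---|---|---|
| De Sa et al. (2016) | Dobrushin's condition | $\tau^*=O(n)$ | $O(n\log n)$ |
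| Theorem 2 | Assumptions 1–3 | $\tau^*\le\varepsilon_0n$ | $O(n\log n)$ |
| Theorem 3 | Planar Ising, $\frac13\le\beta<\beta_c$ | $\tau\gg n\log n$ | $e^{\Omega(\tau/n)}$ |

*Table 1: Summary of mixing results.*

Let $\delta_v(f)$ be the largest change in $f$ caused by changing site $v$, and set $\|f\|=\sum_v\delta_v(f)$. The indicator of an event on $k$ sites has $\|f\|\le k$. Let $p$ be the supremum, over $t,i,j$, of the probability given $I_t=i$ that $j$ was selected in the $\tau_{t,j}$ steps before $t$.

**Theorem 1.** *Under Assumptions 1–3, there are $K,c>0$, depending only on $(b,C,g)$, such that for all $f$ and $t$,*
$$\|P^tf\|\le Ke^{-ct/n}\|f\|. \tag{2}$$
*If Assumption 4 also holds, then from every initial state,*
$$|\mathbb Ef(X_t)-\pi(f)|\le K\big(e^{-ct/n}+p\big)\|f\|. \tag{3}$$
*For delays bounded by $\tau$, we have $p\le\tau/n$. In general, $p\le\varepsilon(2+\log\frac1\varepsilon)$ when $\varepsilon=\tau^*/n\le1$.*

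**Main Takeaways:** The sequential sampler need not contract in one step, but it does contract over a constant number of sweeps. Errors caused by stale reads therefore do not accumulate.

*On Tightness.* Take the hard-core model with constant delay $1\le\tau\le n$, with $n$ large and $t\ge3n$. Fix an edge $uv$ and let $S=\{u,v\}^+$.

With probability bounded below, the steps in $[t-3n,t-2n)$ select every site of $S$ and leave $S$ empty. Independently, with probability $\Omega(\tau/n)$, the only later selections in $S$ before time $t$ are one of $u$ and one of $v$, within the last $n$ steps and at most $\tau$ apart. Both updates then read empty neighborhoods.

Hence $u$ and $v$ are both occupied with probability $\Omega(\tau/n)$, whereas $\pi$ forbids this. So (3) is tight. In particular, mixing at linear delays cannot be proved by showing that $X_t$ approaches $\pi$.

## 4 MIXING WITH LINEAR DELAYS

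The following is our main result.

**Theorem 2.** *Suppose Assumptions 1–4 hold. There are $\varepsilon_0,K,c>0$, depending only on $(b,C,g)$, such that if $\tau^*\le\varepsilon_0n$, then for all $x,y,t$,*
$$\|\mu_t^x-\mu_t^y\|_{\rm TV}\le Kn\,e^{-ct/n}.$$
*In particular, $t_{\rm mix}(\delta)=O(n\log(n/\delta))$ for $\delta\le1/2$.*

**Corollary 1.** *The same bound holds if (1) uses any kernels $\tilde\pi_v(\cdot\mid y)\ge(1-\varepsilon_0)\pi_v(\cdot\mid y)$ that depend only on $y_{\partial v}$.*

**Main Takeaways:** A constant fraction of all updates may use outdated values, and the mixing bound keeps its sequential order. The kernels in Corollary 1 need not be the conditionals of any joint law, so rounded weights and slightly asymmetric couplings are covered. If $g(r)=O(r^d)$, our explicit choice (4) makes $\varepsilon_0$ inverse polynomial in $C$.

### 4.1 Overview of Our Proof Technique

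We use path coupling (Bubley and Dyer, 1997) over *epochs* of $m=Tn$ steps, where $T$ is a large constant.

• **Challenge 1: No One-Step Contraction.** Beyond Dobrushin's condition, a disagreement can initially multiply. Entropy decay and finite speed of propagation show that the marginal on a ball forgets its initial state (Stroock and Zegarlinski, 1992; see also Lubetzky and Sly, 2013). Path coupling needs more, because information could survive in correlations between the ball and its exterior.

• **Challenge 2: An Exterior Out of Equilibrium.** Stale reads are unlikely near a given site, but they keep occurring elsewhere. We follow an *active region* and remove a site from it whenever an outside update reads that site. Removal can only decrease $H$, while updates inside the region contract it. This bookkeeping resembles the conditional Gibbs invariants of perfect sampling (Fill and Huber, 2000; Feng et al., 2022). Here it is only a device of the analysis.

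• **Challenge 3: Memory.** Two executions may agree now and later read an old disagreement. We give old disagreements small weights that decay with age.

### 4.2 Auxiliary Lemmas

Let $T\ge2$ be even, $D=g(1)$ and $\rho=8DT$. Define
$$\sigma=\sum_{k>\rho}g(2\rho)\,g(2\rho+k)^2e^{-k},\qquad M^2=g(3\rho)^2+\sigma,$$
$$\eta=\sqrt{2g(2\rho)\log(1/b)}\;e^{-T/(4C)}+g(2\rho)e^{-T/2}+2g(\rho)e^{-\rho}.$$
By Assumption 3, both $\sigma$ and $M^2\eta$ tend to zero as $T\to\infty$. Fix $T$ with $\sigma\le\frac14$ and $M^2\eta\le\frac18$. Set
$$w=\frac1{4M},\qquad \kappa=\frac{w^2}{64M^2},\qquad \varepsilon_0=\Big(\frac{\kappa}{3DTg(2\rho)}\Big)^2. \tag{4}$$

The *state* at time $km$ consists of the current configuration $X_{km}$ and an *archive*. For each site $v$ and each $1\le l\le k$, the archive has one *cell* $(X_t(v))_{(l-1)m\le t<lm}$, of *age* $k-l$. Rule (1) makes sense for arbitrary contents of the cells. The distance $d$ between two states charges $1$ for each differing current value, and $w2^{-a}$ for each differing cell of age $a$.

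The lemmas concern a single epoch. Probabilities over its schedule are conditional on the earlier schedule, and we number its steps $0,\dots,m-1$.

The *cone* $\Gamma(A)$ is built by starting from $A$ and adding $I_t$ whenever it is adjacent to the set built so far. Suppose two executions start from states that agree off $A$, and share their seeds at all steps with $I_t\notin A$. By induction, they agree off $\Gamma(A)$ throughout the epoch.

**Lemma 1.** *For $k\ge\rho$, the probability that $\Gamma(A)$ reaches distance $k$ from $A$ is at most $|A|e^{-k}$. Moreover, $\mathbb E|\Gamma(B(v,2\rho))|^2\le M^2$.*

A read of $j$ at step $t$ is *irregular* if it accesses the archive, or if $j$ was selected in the preceding $\tau_{t,j}$ steps. Every other read returns the current value. A set is *clean* if no update of its sites makes an irregular read during the epoch. Cleanliness depends only on the schedule.

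**Lemma 2.** *Fix two states that differ only in the current value at $v$, and let $B=B(v,2\rho)$. For every schedule, the two executions can be coupled so that:*

*(i) they agree off $\Gamma(B)$ throughout the epoch;*

*(ii) the probability $\theta$, given the schedule, that their final configurations differ satisfies $\mathbb E[\theta\,\mathbf 1\{B\text{ clean}\}]\le\eta$.*

**Lemma 3.** *Let $\tau^*\le\varepsilon_0n$. The ball $B(v,2\rho)$ fails to be clean with probability at most $\kappa$. A given cell of age $a$ is read with probability at most $\kappa4^{-a}$.*

**Lemma 4.** *Let $\tau^*\le\varepsilon_0n$ and fix two states $\omega,\omega'$. Let $W$ be the Wasserstein distance, under $d$, between the laws of the next states given the schedule. Then $\mathbb EW\le\frac34d(\omega,\omega')$.*

## 5 LONGER DELAYS DESTROY MIXING

One might expect longer delays to slow the sampler only in proportion to their length. In fact, they can magnetize a model that is above its critical temperature.

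**Theorem 3.** *Consider the Ising model on the square torus with $n$ sites and $\frac13\le\beta<\beta_c$. Let the delays be independent of each other and of the sites, uniform on $\{0,\dots,\tau-1\}$, and truncated at $t$. There are $K,c>0$, depending only on $\beta$, such that if $n\ge K$ and $\tau\ge Kn$, then the all-plus and all-minus starts satisfy*
$$\|\mu_t^+-\mu_t^-\|_{\rm TV}\ge\frac34\qquad\text{for all }t\le\frac{e^{c\tau/n}}{16n}.$$

**Discussion and Insights.** This model satisfies Assumptions 1–3. The same sampler therefore mixes in $O(n\log n)$ steps when $\tau\le\varepsilon_0n/2$, and needs superpolynomial time when $\tau/(n\log n)\to\infty$.

The reason is that independent delays make the four reads of an update conditionally independent. The dynamics then follows the classical mean-field approximation of Zernike (1940), which orders at a higher temperature than the true model does.

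## 6 CONCLUSIONS AND FUTURE WORK

On graphs of subexponential growth, asynchronous Gibbs sampling inherits the optimal mixing of the sequential sampler, up to delays linear in $n$. Two questions remain.

1. Does the same hold on all bounded-degree graphs in the tree uniqueness regime? Our proof needs entropy to decay faster than balls grow.
2. Can the logarithmic gap between Theorems 2 and 3 be closed? We expect that a large constant multiple of $n$ already causes slow mixing in Theorem 3, but we have not proved this.

## References

- Aadit, N. A., et al. (2026). A programmable probabilistic computer with 1,000,000 p-bits. arXiv:2606.25313.
- Aizenman, M., Barsky, D., and Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*
- Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*.
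- Chen, Z., Liu, K., and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*.
- Crawford, N. and De Roeck, W. (2018). Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-reversible perturbations. *Ann. Henri Poincaré*.
- Cubitt, T., Lucia, A., Michalakis, S., and Pérez-García, D. (2015). Stability of local quantum dissipative systems. *Comm. Math. Phys.*
- Daskalakis, C., Dikkala, N., and Jayanti, S. (2018). HOGWILD!-Gibbs can be PanAccurate. *NeurIPS*.
- De Sa, C., Olukotun, K., and Ré, C. (2016). Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*.
- Ding, J., Song, J., and Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*.
- Dyer, M., Sinclair, A., Vigoda, E., and Weitz, D. (2004). Mixing in time and space for lattice spin systems: a combinatorial view. *Random Struct. Algorithms*.
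- Feng, W., Guo, H., and Yin, Y. (2022). Perfect sampling from spatial mixing. *Random Struct. Algorithms*.
- Fill, J. and Huber, M. (2000). The randomness recycler: a new technique for perfect sampling. *FOCS*.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*
- Johnson, M., Saunderson, J., and Willsky, A. (2013). Analyzing Hogwild parallel Gaussian Gibbs sampling. *NeurIPS*.
- Liu, H. and Yin, Y. (2022). Simple parallel algorithms for single-site dynamics. *STOC*.
- Lubetzky, E. and Sly, A. (2013). Cutoff for the Ising model on the lattice. *Invent. Math.*
- Maes, C. and Shlosman, S. (1993). When is an interacting particle system ergodic? *Comm. Math. Phys.*
- Onizawa, N. and Hanyu, T. (2026). A unified performance-cost landscape of parallel p-bit Ising machines based on update dynamics. arXiv:2604.01564.
- Smola, A. and Narayanamurthy, S. (2010). An architecture for parallel topic models. *VLDB*.
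- Stroock, D. and Zegarlinski, B. (1992). The logarithmic Sobolev inequality for discrete spin systems on a lattice. *Comm. Math. Phys.*
- Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.
- Zernike, F. (1940). The propagation of order in co-operative phenomena. *Physica*.
- Zhang, H., et al. (2026). Stochastic Ising networks with asymmetric and time-delayed interactions. arXiv:2607.15215.

# SUPPLEMENTARY MATERIALS

## A Proofs of the Theorems

### Preliminaries

Let $\Lambda'\subseteq\Lambda$ and $H(\nu,\Lambda)<\infty$. Under $\nu R_\Lambda$, the conditional law given the values off $\Lambda'$ is that of $R_{\Lambda'}$. Also, $\nu R_{\Lambda'}R_\Lambda=\nu R_\Lambda$. The chain rule for divergence therefore gives
$$H(\nu,\Lambda)=H(\nu,\Lambda')+H(\nu R_{\Lambda'},\Lambda). \tag{5}$$

A *chain* of length $k$ is a sequence of steps $t_1<\dots<t_k$ of the epoch whose consecutive sites are adjacent. At most $|A|D^{k-1}$ such sequences of sites start in a given set $A$. Each occurs with probability at most $\binom mk n^{-k}\le(eT/k)^k$. Since $e/8<1/e$, for $k\ge\rho$ we obtain
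$$\Pr(\text{a chain of length }k\text{ starts in }A)\le|A|e^{-k}/D. \tag{6}$$
The same bound holds for chains that end in $A$.

### A.1 Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** Suppose $\Gamma(A)$ contains a site at distance at least $k$ from $A$. Tracing back the additions gives a chain of length $k$ that starts in $A^+$. Since $|A^+|\le D|A|$, the first claim follows from (6).

Now let $A=B(v,2\rho)$. If the largest distance from $A$ reached by the cone is $k$, then $|\Gamma(A)|\le g(2\rho+k)$. The values $k\le\rho$ contribute at most $g(3\rho)^2$ to the second moment. The others contribute at most $\sigma$. ∎

**Proof of Lemma 2.** If $B$ is not clean, share all seeds, so that (i) holds. We construct the coupling for clean $B$ in four steps.

*Step 1: The active region.* Let $\Lambda_0=B(v,2\rho-1)$. Call step $t$ *inner* if $I_t\in\Lambda_t$, and then set $\Lambda_{t+1}=\Lambda_t$. Otherwise call it *outer*, and set
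$$\Lambda_{t+1}=\Lambda_t\setminus\partial I_t .$$

Define an auxiliary process by $Z_0=X_0$. At an inner step, $Z$ performs an undelayed Gibbs update at $I_t$, using that step's seed. At an outer step, it does nothing. Define $Z'$ in the same way from the second state. These objects are defined for every schedule, and depend on it only through the sites.

*Step 2: $Z_m$ determines the outcome.* Suppose $B$ is clean. We claim that $X_t(u)=Z_t(u)$ for every site $u$ that has not yet had an outer update.

Indeed, at an inner step no neighbor of $I_t$ has had an outer update, since that would have removed $I_t$ from the active region. All reads at this step return current values. Both processes thus write the same value, and the claim follows by induction.

Now consider an outer step $t$ that reads a neighbor $u$. Then $u\notin\Lambda_{t+1}$, so $Z_t(u)=Z_m(u)$. Note also that a site has no inner updates after an outer one. There are two cases.

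- If $I_t\in B$, the read returns the current value of $u$. This is the latest outer write at $u$, or $Z_m(u)$ if there is none.
- If $I_t\notin B$, then $u\notin\Lambda_0$, so $u$ never has an inner update. Whatever the delay, the read returns an archived value, an earlier outer write, or $Z_0(u)=Z_m(u)$.

By induction, every outer write is a function of $Z_m$, the archive and the outer seeds. So is $X_m$, because $X_m(u)$ is the last outer write at $u$, or $Z_m(u)$ if there is none. The function and the archive are the same for both executions.

Given the schedule, couple $Z_m$ and $Z'_m$ maximally. Draw each execution's inner seeds from their conditional law given $Z_m$ or $Z'_m$, respectively. Draw the outer seeds independently of these, and share them. Each execution then has independent uniform seeds.

All inner steps are in $B$, so (i) holds. Writing $\nu_t,\nu'_t$ for the laws of $Z_t,Z'_t$ given the schedule, we have
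$$\theta\,\mathbf 1\{B\text{ clean}\}\le\|\nu_m-\nu'_m\|_{\rm TV}. \tag{7}$$
It remains to bound the mean of the right side, which does not involve the delays.

*Step 3: The active region equilibrates.* Let $\mathcal E_1$ be the event that every site of $\Lambda_0$ is selected in the first $m/2$ steps. Then $\Pr(\mathcal E_1^c)\le g(2\rho)e^{-T/2}$.

An undelayed update makes all factors containing the updated site positive, and leaves the other factors unchanged. On $\mathcal E_1$, every site of $\Lambda_{m/2}$ has had an inner update. Hence all factors that meet $\Lambda_{m/2}$ are positive at $Z_{m/2}$. With $H_t=H(\nu_t,\Lambda_t)$, Assumption 1 gives
$$H_{m/2}\le g(2\rho)\log(1/b)\quad\text{on }\mathcal E_1.$$

Both $\nu_t$ and $\Lambda_t$ are determined by the sites selected before step $t$. Suppose $H_t$ is finite. By (5), an outer step cannot increase it, and an inner step at $u$ decreases it by exactly $H(\nu_t,\{u\})$. Assumption 2 now gives
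$$\mathbb E[H_{t+1}\mid\mathcal G_t]\le H_t-\frac1n\sum_{u\in\Lambda_t}H(\nu_t,\{u\})\le\Big(1-\frac1{Cn}\Big)H_t.$$
Iterating over the second half of the epoch yields
$$\mathbb E[H_m\mathbf 1_{\mathcal E_1}]\le g(2\rho)\log(1/b)\,e^{-T/(2C)}. \tag{8}$$
The same bound holds for $H'_m=H(\nu'_m,\Lambda_m)$.

*Step 4: The removed sites carry no information about $v$.* Let $\mathcal E_2$ be the event that $\Gamma(\{v\})\subseteq\Lambda_m$. By Lemma 1, this cone lies in $B(v,\rho-1)$ except with probability $e^{-\rho}$.

Suppose a site of $B(v,\rho-1)$ is removed. Tracing back the removals gives a chain that starts outside $\Lambda_0$ and ends in $B(v,\rho)$. Its length is at least $\rho$. By (6), $\Pr(\mathcal E_2^c)\le2g(\rho)e^{-\rho}$.

On $\mathcal E_2$, running $Z$ and $Z'$ with common seeds shows that $\nu_m$ and $\nu'_m$ have the same marginal off $\Lambda_m$. Hence $\nu_mR_{\Lambda_m}=\nu'_mR_{\Lambda_m}$. The triangle inequality and Pinsker's inequality give
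$$\|\nu_m-\nu'_m\|_{\rm TV}\le\sqrt{H_m/2}+\sqrt{H'_m/2}.$$

Use this bound on $\mathcal E_1\cap\mathcal E_2$ and the bound $1$ elsewhere. By (8) and Jensen's inequality, $\mathbb E\|\nu_m-\nu'_m\|_{\rm TV}\le\eta$. Together with (7), this proves (ii). ∎

**Proof of Lemma 3.** Assumption 4 and Markov's inequality give, for $s>0$,
$$\Pr(\tau_{t,j}\ge sn\mid\mathcal G_t,I_t)\le\frac{\tau^*/n}{e^s-1}. \tag{9}$$

Fix adjacent sites $i,j$ and let $\ell=\lfloor\sqrt{\varepsilon_0}\,n\rfloor$. An update of $i$ can read $j$ irregularly only in one of three ways.

- The delay exceeds $\sqrt{\varepsilon_0}\,n$. By (9), the expected number of such updates is at most $T\sqrt{\varepsilon_0}$.
- The update is among the first $\ell$ steps. The expected number is at most $\sqrt{\varepsilon_0}$.
- Site $j$ was selected in one of the preceding $\ell$ steps of the epoch. The expected number is at most $m\ell/n^2\le T\sqrt{\varepsilon_0}$.

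The total is at most $3T\sqrt{\varepsilon_0}$. There are at most $Dg(2\rho)$ pairs with $i\in B(v,2\rho)$, so the first claim follows from (4).

A read of a cell is irregular. Summing over the neighbors of the cell's site proves the second claim for $a=0$. For $a\ge1$, the read needs a delay above $aTn$. By (9), the probability is at most $DT\varepsilon_0/(e^{aT}-1)\le\kappa4^{-a}$, since $T\ge2$. ∎

**Proof of Lemma 4.** Join $\omega$ to $\omega'$ by changing one current value or one cell at a time. This path is fixed before the epoch's schedule is drawn, and $d$ is additive along it. By the triangle inequality for $W$, it suffices to treat a single change.

*The current value at $v$.* Use Lemma 2. Since $\theta\le1$, Lemmas 2 and 3 give $\mathbb E\theta^2\le\eta+\kappa$. The old cells agree, and all new disagreements lie in $\Gamma(B)$. By Cauchy–Schwarz and Lemma 1,
$$\mathbb EW\le\mathbb E\big[(\theta+w)|\Gamma(B)|\big]\le M\sqrt{\eta+\kappa}+wM\le\tfrac12+\tfrac14. \tag{10}$$

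*A cell of age $a$ at $v$.* Share all seeds. The weight of this cell halves. If the cell is not read, no new disagreement arises. Otherwise, new disagreements lie in $\Gamma(\{v\})\subseteq\Gamma(B(v,2\rho))$, and each site costs at most $1+w\le2$. Cauchy–Schwarz and Lemmas 1 and 3 give
$$\mathbb EW\le\tfrac12w2^{-a}+2M\sqrt\kappa\,2^{-a}=\tfrac34w2^{-a}.\qquad∎$$

### A.2 Proof of Theorem 1

Without delays, every set is clean. Apply Lemma 2 to two configurations that differ at $v$. The probability that the final configurations differ at $u$ is at most $\eta$. If $u$ is at distance $2\rho+k$ from $v$ with $k>\rho$, it is also at most $g(2\rho)e^{-k}$, by Lemma 1.

Thus $\delta_v(P^mf)\le\sum_uh_{uv}\delta_u(f)$, where $h_{uv}$ is the first bound for distances up to $3\rho$ and the second beyond. Since $\sum_vh_{uv}\le g(3\rho)\eta+\sigma\le\frac12$, we get $\|P^mf\|\le\frac12\|f\|$.

Sharing the site and seed for a single step gives $\|Pf\|\le(1+D/n)\|f\|$. Therefore
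$$\|P^tf\|\le e^{DT}2^{-\lfloor t/m\rfloor}\|f\|,$$
which proves (2). Since $\pi P=\pi$, we also have $|P^tf(x)-\pi(f)|\le\|P^tf\|$.

For the delayed sampler, let $f_s=P^{t-s-1}f$. Telescoping gives
$$\mathbb Ef(X_t)-P^tf(x)=\sum_{s<t}\mathbb E\big[f_s(X_{s+1})-Pf_s(X_s)\big].$$
Compare step $s$ with an undelayed update of $X_s$ that uses the same site and seed. The results can differ only at $I_s$. Given $I_s$, they differ with probability at most $Dp$. The $s$-th term is thus at most $(Dp/n)\|f_s\|$ in absolute value. Summing with (2) proves (3), after enlarging $K$.

Finally, the event that defines $p$ is the union over $a\ge1$ of $\{I_{t-a}=j,\ \tau_{t,j}\ge a\}$. For bounded delays, this gives $p\le\tau/n$. In general, (9) gives
$$p\le\int_0^\infty\min\Big\{1,\frac{\varepsilon}{e^s-1}\Big\}ds=\log(1+\varepsilon)+\varepsilon\log\frac{1+\varepsilon}{\varepsilon}\le\varepsilon\Big(2+\log\frac1\varepsilon\Big).\qquad∎$$

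### A.3 Proof of Theorem 2 and Corollary 1

Run the executions from $x$ and $y$ with a common schedule. In each epoch, given the two states and that epoch's schedule, draw the next states from an optimal coupling for $d$. Given the whole schedule, each execution has the correct law.

The pair of states at time $km$ depends only on the earlier schedule and on independent auxiliary randomness. Given $\mathcal G_{km}$, it is therefore independent of the later schedule, and Lemma 4 applies. The distance $d_k$ at time $km$ satisfies
$$\mathbb Ed_k\le n(3/4)^k.$$

For $km\le t<(k+1)m$, the configuration $X_t$ is recorded in cells of age zero at time $(k+1)m$. Hence
$$\Pr(X_t\ne X'_t)\le\frac{\mathbb Ed_{k+1}}w\le4Mn\,e^{-t/(4Tn)}.$$
This proves Theorem 2.

For Corollary 1, write $\tilde\pi_v=(1-\varepsilon_0)\pi_v+\varepsilon_0q_v$, where $q_v$ is a kernel that reads only $\partial v$. Add independent flags to the schedule that select $q_v$ with probability $\varepsilon_0$. Require a clean set to have no flagged update.

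The proof of Lemma 2 uses the exact conditionals only inside $B$, so it is unchanged. The probability that $B$ is not clean grows by at most $Tg(2\rho)\varepsilon_0\le\kappa$. Since $M^2(\eta+2\kappa)\le\frac14$, the bound $\frac34$ in (10) still holds. The rest of the proof is the same. ∎

### A.4 Proof of Theorem 3

Start from all plus, and set $X_s=X_0$ for $s<0$. Define the window averages
$$a_t(j)=\frac1\tau\sum_{s=t-\tau+1}^{t}X_s(j).$$

Given the past and $I_t=i$, the four reads are independent signs with means $a_t(j)$, $j\in\partial i$. The new spin has conditional mean $r_t(i)=\mathbb E\tanh(\beta\sum_{j\in\partial i}Y_t(j))$, which is increasing in each of these means. If all four means equal $u$, its value is
$$\varphi(u)=\Big(\tfrac12\tanh4\beta+\tanh2\beta\Big)u+\Big(\tfrac12\tanh4\beta-\tanh2\beta\Big)u^3.$$

For $\beta\ge\frac13$, we have $\varphi'(0)>1.01$. Fix $u,\gamma\in(0,1)$ with $\varphi(u)=u+2\gamma\le1$. Let $\zeta$ be the first time at which some $a_t(j)<u$. Then $r_s(j)\ge u+2\gamma$ for all $j$ and all $s<\zeta$.

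*Step 1: The window averages stay high.* Write
$$X_{s+1}(j)-X_s(j)=\frac{r_s(j)-X_s(j)}n+e_s(j). \tag{11}$$
The $e_s(j)$ are martingale differences, bounded by $2$, with conditional variance at most $4/n$.

Suppose $\zeta=t$ and $a_t(j)<u$. Let $s_0=\max\{0,t-\tau+1\}$, and sum (11) over $s_0\le s<t$. The terms of the window with negative index equal $1$, and $X_t(j)\ge-1$. Therefore
$$\tau a_t(j)\ge\tau(u+2\gamma)-2-2n+n\sum_{s=s_0}^{t-1}e_s(j).$$
If $\tau\ge4n/\gamma$, this forces the last sum to be at most $-\gamma\tau/n$.

By Freedman's (1975) inequality, a martingale with increments bounded by $2$ and total conditional variance at most $\mathcal V$ falls by $z$ with probability at most $\exp(-z^2/(2\mathcal V+4z/3))$. Take $z=\gamma\tau/n$ and $\mathcal V=4\tau/n$. A union bound over sites and times gives
$$\Pr(\zeta\le t)\le nt\,e^{-c\tau/n},\qquad c=\gamma^2/10.$$
This is at most $1/16$ in the stated range of $t$.

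*Step 2: The magnetization stays positive.* Let $S_t=\sum_jX_t(j)$ and $e_s=\sum_je_s(j)$. Only one spin changes per step, so $|e_s|\le4$. On $\{\zeta>t\}$, summing (11) over $j$ and iterating gives
$$S_t\ge un+\sum_{s<t}(1-1/n)^{t-1-s}e_s.$$
The squared weights sum to at most $n$. By Azuma's inequality, $\Pr(S_t\le0,\ \zeta>t)\le e^{-u^2n/32}$, which is at most $1/16$ for large $n$.

Thus $\Pr(S_t>0)\ge7/8$ from the all-plus start. By symmetry, $\Pr(S_t>0)\le1/8$ from the all-minus start. The total variation distance is at least $3/4$. ∎
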